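# Online Learning with Black-Box Samplers and Projections in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dick, György and Szepesvári (2014) give two methods for online linear optimization over a convex set $K\subset[\beta,1]^d$. One is built on Euclidean projections, the other on samples from exponential-weights distributions. We determine, up to universal constants, the best regret of any learner that plays in $K$ and accesses $K$ only through these operations. We assume that $\beta$ is below a universal constant, that the points of $K$ have mass at most $L=5\beta d$, and that $d$ is polynomially large in $1/\beta$ and the number of queries $Q$. With $\Lambda=\ln(1/\beta)$, the minimax regret with exact exponential-weights samples is of order
$$L\min\{T,\ \sqrt{T\Lambda}+T(\Lambda/(\beta Q))^{1/4}\}.$$
If Euclidean projections and Gaussian samples restricted to $K$ are also allowed, $Q$ is replaced by $Q^2$. The lower bounds hold for randomized learners and oblivious losses, even if each query is replaced by a batch of $\exp(d^{1/3})$ simultaneous queries. The hard sets are general convex bodies. For Markov decision processes we give a separate example on which continuous exponential weights itself, with a uniform prior and a fixed learning rate, has regret polynomial in $d$.

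## 1. Introduction

We study online linear optimization over a compact convex set $K\subset[0,1]^d$ whose points satisfy $\|w\|_1\le L$. In round $t$ the learner plays $w_t\in K$ and then observes a loss vector $\ell_t\in[0,1]^d$. The losses are fixed in advance, and the expected regret is
$$\mathbf R_T=\mathbb E\Big[\sum_{t=1}^T\langle\ell_t,w_t\rangle\Big]-\min_{w\in K}\sum_{t=1}^T\langle\ell_t,w\rangle .$$
Learning in a loop-free stochastic shortest path (LF-SSP) problem with $L$ layers is a special case, in which $K$ is the set of occupation measures (Zimin & Neu, 2013; Dick et al., 2014).

Entropic mirror descent has regret logarithmic in the dimension, but it needs Kullback–Leibler projections onto $K$. Dick et al. (2014) propose two substitutes. Their algorithm MD² approximates each such projection by about $\beta^{-1/2}$ Euclidean ones when $K\subset[\beta,1]^d$.¹ Their continuous exponential weights algorithm (CEWA) needs only samples from log-linear densities on $K$. They ask whether the resulting trade-off between regret and computation is real, and they suggest that CEWA would be competitive with MD² under full information.

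We answer the black-box form of this question in high dimension. In the parameter range of Theorem 2, and for $T$ large compared with $\Lambda=\ln(1/\beta)$, the optimal regret $L\sqrt{T\Lambda}$ costs either

- $\Theta(1/\sqrt{\beta\Lambda})$ Euclidean projections per round on average, or
- $\Theta(T/(\beta\Lambda))$ exponential-weights samples per round on average.

Thus the projection count of MD² can be improved by logarithmic factors only. The sampling approach is limited by the information in its samples, however fast the sampler is. Drawing enormously many samples in parallel does not help.

The closest earlier results concern linear optimization oracles in Euclidean geometry. Weibel et al. (2026) show that the minimax regret with $m$ calls per round is of order $\max\{T^{3/4}m^{-1/4},\sqrt T\}$. Sinha (2026) treats deterministic learners, and Aggarwal (2026) gives trade-offs with the oracle budget. A sampler simulates linear optimization to any accuracy, so our oracles are at least as strong. They also need a different argument: a linear oracle can reveal one vertex of a simplex at a time, whereas a single sample involves all the vertices. Projection complexity in offline convex optimization is studied by Thekumparampil et al. (2020). We know of no earlier regret lower bound that quantifies the cost of access through a sampler.

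Two ingredients have precedents. Hiding a random chain behind linearly decreasing offsets goes back to Nemirovski (1994), and a query cost that recurs in phases appears in Aggarwal (2026). Our contribution is a convex body in which nearly all the *mass* of every queried distribution stays on the first unexplored part of the chain.

Section 2 describes the model. Section 3 gives the lower bound and Section 4 the matching algorithm. Section 5 contains the LF-SSP example. Proofs are in the appendix.

¹ Their Proposition 13 uses $\beta^{-1/2}$ as the Lipschitz constant of the entropy gradient on $[\beta,1]^d$. The correct constant is $\beta^{-1}$. An accelerated inner loop recovers the stated count.

## 2. Online Linear Optimization through an Oracle

Let $\mathcal K(d,\beta,L)$ be the family of nonempty compact convex sets $K\subset[\beta,1]^d$ with $\|w\|_1\le L$ on $K$. The learner knows the numerical parameters but not $K$. It has unlimited computation and may randomize. For every admissible $K$, its plays must lie in $K$ almost surely.

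A *query* is a pair $(z,s)\in\mathbb R^d\times[0,\infty)$. It defines
$$U_{z,s}(w)=\tfrac s2\|w\|_2^2-\langle z,w\rangle .$$
At the learner's choice, the answer is either an exact sample from the density proportional to $e^{-U_{z,s}}$ on $K$, or a minimizer of $U_{z,s}$ over $K$. Densities refer to Lebesgue measure on the affine hull of $K$. The adversary fixes the rule for breaking ties.

The **log-linear oracle** allows only $s=0$. It provides the samples of CEWA, as well as linear optimization. The **Gaussian oracle** allows all $s\ge0$, and so also provides the projections of MD². A *batch* is a list of queries submitted together, with independent answers. The learner may distribute its $Q$ batches over the rounds adaptively.

Sampling approximates minimization by the following standard fact (see Kalai & Vempala, 2006, for linear $U$).

**Lemma 1.** *If $U$ is convex and $w$ has density proportional to $e^{-tU}$ on $K$, then $\mathbb E\,U(w)\le\min_KU+d/t$.*

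Put $q=\sqrt Q$ for the log-linear oracle and $q=Q$ for the Gaussian oracle, and define
$$\Phi=L\min\Big\{T,\ \sqrt{T\Lambda}+T\,\frac{(\Lambda/\beta)^{1/4}}{\sqrt q}\Big\}.$$

## 3. The Lower Bound

**Theorem 2 (Lower bound for both oracles).** *There are universal constants $c,C,\beta_0>0$ such that the following holds. Let $0<\beta\le\beta_0$, $T,Q\ge1$, $d\ge C(Q+\Lambda/\beta)^{16}$ and $L=5\beta d$. Consider a learner for $\mathcal K(d,\beta,L)$ that uses at most $Q$ batches, each of at most $\exp(d^{1/3})$ queries. Then there are a set $K\in\mathcal K(d,\beta,L)$, a tie-breaking rule and a fixed loss sequence for which $\mathbf R_T\ge c\,\Phi$.*

One batch suffices to estimate the mean and covariance of the CEWA distribution to any inverse-polynomial accuracy. The theorem therefore covers learners that use such estimates. Some condition on $d$ is needed, since CEWA has regret $\tilde O(L\sqrt{dT})$ with one sample per round.

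Taking $\beta=d^{-1/17}$ and dividing the sets by $L$ gives the following.

**Corollary 3.** *Let $d$ be sufficiently large. Consider a learner for the compact convex subsets of $\{w\ge0:\|w\|_1\le1\}$ that uses at most $d^{1/34}$ such batches of the Gaussian oracle. Its worst-case regret is at least $cT$ for every $T$.*

On the same sets, mirror descent run in blocks has regret $\epsilon T$ with $O(\epsilon^{-2}\ln d)$ entropic projections.

### 3.1. The Construction

The hard set is a thickened convex hull of random points $v_1,\dots,v_N$, arranged in $J$ phases of $n$ points each. Each phase makes progress in a new direction that the losses reward. Each point carries noise $\sigma_i$, which the losses penalize once that point's turn has come. A tag $\theta_i$, placed on a few large coordinates, prevents a quadratic potential from averaging the noise away. The thickness decreases along the chain, so volume favors early points.

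The parameters depend on the oracle:

| | $\epsilon$ | $n$ | $p$ |
|---|---|---|---|
| log-linear | $\min\{\frac12,(\frac{\Lambda}{128\beta Q})^{1/4}\}$ | $\lfloor\frac1{2\beta\epsilon^2}\rfloor$ | $2\beta$ |
| Gaussian | $\min\{\frac12,(\frac{\sqrt{\Lambda/\beta}}{2048Q})^{1/2}\}$ | $\lfloor\frac1{32\sqrt{\beta\Lambda}}\rfloor$ | $1/n$ |

In both cases let
$$J=\Big\lfloor\frac{\Lambda}{4\epsilon^2}\Big\rfloor,\quad N=Jn,\quad a=\frac1{32\sqrt N},\quad b=\epsilon\beta\sqrt{n/p},\quad j(i)=\lceil i/n\rceil .$$
For small $\beta_0$, substitution gives $4Q\le N\le16(Q+\Lambda/\beta)$ and
$$np\ge1,\qquad p\le\tfrac12,\qquad bp\le\beta,\qquad b\le\tfrac12,\qquad \epsilon\ge N^{-1/2}.$$
By taking $C$ large, we may assume that $d$ exceeds any given universal constant and that
$$N\le d^{1/16},\qquad 1/\beta\le d^{1/16}.\tag{1}$$

Split the coordinates into blocks $H,A,B$ with $|H|=\lceil\beta d\rceil$ and $|A|,|B|\ge d/3$. Independently draw uniform signs $\omega_i(u)$ for $u\in H$, uniform signs $\xi_j(u)$ for $u\in A$, and Bernoulli($p$) variables $\chi_i(u)$ for $u\in B$. Define vectors $m_i,\theta_i,\sigma_i$ and losses $f_i$ coordinatewise, omitting the argument $u$.

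- **On $H$:** let $m_0=\frac12$, $\theta_i=a\,\omega_i\,\mathbb I\{|m_{i-1}-\frac12|\le\frac18\}$, $m_i=m_{i-1}+2\theta_i$ and $f_i=0$.
- **On $A$:** let $Z_0=\beta$ and $Z_j=Z_{j-1}(1+\epsilon\,\xi_j\,\mathbb I\{Z_{j-1}\le\frac12\})$. Put $m_i=2\beta+Z_{j(i)}$ and $f_i=(1-\xi_{j(i)})/2$.
- **On $B$:** let $m_i=3\beta$, $\sigma_i=b(\chi_i-p)$ and $f_i=\mathbb I\{\sum_{k\le i:\,j(k)=j(i)}\sigma_k>0\}$.

Extend $\omega_i,\theta_i,\sigma_i$ by zero outside their blocks, and set
$$v_i=m_i-\theta_i+\sigma_i .$$
On $H$ these points are within $3/16$ of $1/2$, and on $A$ we have $0<Z_j\le3/4$. Hence all $v_i$ and $m_i$ lie in $[2\beta,1-\beta]^d$.

Let $\mathcal F_0$ contain the private randomness of the learner and the sampler. Let $\mathcal F_i$ also contain $\omega_k,\chi_k$ for $k\le i$ and $\xi_j$ for $j\le j(i)$. Then $(m_i)$ is a martingale and
$$\mathbb E[v_k\mid\mathcal F_i]=m_i\qquad(k>i).\tag{2}$$

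Write $\tau=d^{4/5}$, $\gamma=\epsilon\beta d/21$ and $\Gamma=a^2\beta d/4$. By (1), $\gamma$ and $a\beta d$ are $\Omega(d^{29/32})$, and $\Gamma=\Omega(d^{7/8})$. All three dominate $\tau$.

**Lemma 4.** *With probability at least $1-1/d$, the following hold for all $1\le i<N$ and $1\le k,k'\le N$:*

*(a) $\|v_k\|_1\le4\beta d+\tau$;*

*(b) $\langle f_i,v_k-v_N\rangle\ge\gamma\,\mathbb I\{k\le i\}-\tau$;*

*(c) $\langle\omega_{i+1},v_k\rangle\ge\frac34a\beta d\,\mathbb I\{k>i\}-\tau$;*

*(d) in the Gaussian case, $\langle v_k-m_{i-1},v_{k'}-v_i\rangle\ge\Gamma$ whenever $k\ge i$ and $k'>i$.*

Call this event $\mathcal E$.

To thicken the chain, let $\psi$ be the Huber function, equal to $x^2/2$ for $|x|\le\beta$ and to $\beta|x|-\beta^2/2$ otherwise. Let $\Psi(x)=\sum_u\psi(x_u)$. Its gradient $\operatorname{clip}(x)$ truncates each coordinate to $[-\beta,\beta]$, and $\|\operatorname{clip}(x)\|_2^2\le2\Psi(x)$.

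Put $r=\sqrt d$. Let $\Delta_i$ be the set of probability vectors supported on $\{1,\dots,i\}$, and write $v_\lambda=\sum_k\lambda_kv_k$. Define
$$F(w,\lambda)=\Psi(w-v_\lambda)-r\sum_k\lambda_k(N+1-k),$$
$$K_i=\{w\in[\beta,1]^d:\ F(w,\lambda)\le0\text{ for some }\lambda\in\Delta_i\},\qquad K=K_N .$$
Since $F$ is jointly convex, the $K_i$ are nested compact convex sets. They have nonempty interior, and $K_i$ is $\mathcal F_i$-measurable and contains $v_1,\dots,v_i$. Treating the coordinates of $w-v_\lambda$ of size below and above $\beta$ separately, we get
$$F(w,\lambda)\le0\quad\Longrightarrow\quad\|w-v_\lambda\|_1\le\sqrt{2dNr}+2Nr/\beta\le\tau.\tag{3}$$
In particular, $K\in\mathcal K(d,\beta,5\beta d)$ on $\mathcal E$.

### 3.2. What One Batch Reveals

The main step shows that a query based on the first $i-1$ points is answered inside $K_i$. Let $\mu_{z,s}$ be the measure $e^{-U_{z,s}(w)}dw$ on $[\beta,1]^d$, and put $\delta=\exp(-d^{3/8})$.

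**Lemma 5.** *Let $1\le i<N$, and let $(z,s)$ be an $\mathcal F_{i-1}$-measurable query, with $s=0$ in the log-linear case. On $\mathcal E$, except for an event of probability at most $\delta$,*
$$\mu_{tz,ts}(K\setminus K_i)\le\delta\,\mu_{tz,ts}(K)\qquad\text{for all }t>0,$$
*and $K_i$ contains a minimizer of $U_{z,s}$ over $K$.*

A batch thus advances the learner by one point. The adversary moves through $f_1,\dots,f_{N-1}$ at constant speed, and $Q\le N/4$ batches are too few to stay ahead of it.

## 4. A Matching Algorithm

**Theorem 6 (Upper bound for both oracles).** *Let $0<\beta\le1/2$, $L\ge\beta d$ and $T,Q\ge1$. There is a learner that uses at most $Q$ single queries and has $\mathbf R_T=O(\Phi)$ on every nonempty compact convex $K\subset[0,1]^d$ whose points have mass at most $L$. Its queries may be all samples or all minimizations.*

The learner tracks follow-the-regularized-leader approximately, as in online Frank–Wolfe (Hazan & Kale, 2012), and updates once per block of rounds. Its regularizer is a shifted entropy plus $\frac\Lambda2\|w\|_2^2$. The quadratic term leaves the order of the regularizer's range unchanged and improves its condition number by a factor $\Lambda$. This makes the logarithms in Theorems 2 and 6 agree.

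## 5. Continuous Exponential Weights in LF-SSP Problems

Theorem 2 concerns all learners, but its hard sets are not occupation polytopes. For CEWA itself, an elementary example shows that the polynomial dependence on $d$ also occurs in LF-SSP problems.

**Proposition 7 (CEWA on LF-SSP, full information).** *Let $L\ge2$, $d\ge8L$, and let $T$ be even. There are an LF-SSP with $L$ layers and $d$ state-action pairs, and a cost sequence, such that CEWA with exact sampling, the uniform prior and any fixed learning rate has*
$$\mathbf R_T\ge\tfrac L{32}\min\{T,\sqrt{dT}\}.$$

Mirror descent has regret $O(L\sqrt{T\ln(d/L)})$ on the same problem. So under full information, CEWA competes with MD² in its dependence on $T$ but not on $d$. The proof treats small and large learning rates separately, as Audibert et al. (2014) do for discrete exponential weights.

## 6. Conclusions

For black-box access in high dimension, the trade-off observed by Dick et al. (2014) is real, and Theorems 2 and 6 determine it up to constants. In the worst case, $Q$ exact exponential-weights samples are worth $\sqrt Q$ Euclidean projections. We have not optimized the exponent in the dimension condition. The lower bound does not apply to algorithms that read the transition kernel of a Markov decision process, or that otherwise use an explicit description of $K$.

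## A. Proofs

### A.1. Proof for Section 2

**Proof of Lemma 1.** Translate so that the minimizer is $0$ and $U(0)=0$. Let $d'=\dim K$ and $I(t)=\int_Ke^{-tU}$. By convexity,
$$t^{d'}I(t)=\int_{tK}e^{-tU(y/t)}\,dy$$
is nondecreasing in $t$. Its logarithmic derivative is $d'/t-\mathbb E\,U(w)$. ∎

### A.2. Proofs for Section 3

#### A.2.1. The Chain

**Proof of Lemma 4.** There are $O(N^3)$ quantities, and each is a sum over coordinates of independent terms in $[-1,1]$. By Hoeffding's inequality, all are within $\tau$ of their means with probability at least $1-1/d$. It remains to bound the means.

(a) We have $\mathbb E\|v_k\|_1\le|H|/2+3\beta d\le4\beta d$.

(b) By (2), the mean equals $\mathbb E\langle f_i,v_k-m_i\rangle$, which is zero for $k>i$. Let $k\le i$ and $j=j(i)$.

If $j(k)<j$, block $B$ contributes zero by independence. Each coordinate of $A$ contributes
$$\tfrac12\mathbb E[\xi_jZ_j]=\tfrac\epsilon2\,\mathbb E\big[Z_{j-1}\mathbb I\{Z_{j-1}\le\tfrac12\}\big]\ge\tfrac\epsilon2\big(\beta-2\,\mathbb EZ_{j-1}^2\big)\ge\epsilon\beta/4,$$
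because $\mathbb EZ_{j-1}^2\le\beta^2(1+\epsilon^2)^J\le\beta^{7/4}$.

If $j(k)=j$, block $A$ contributes zero. Let $h\le n$ be the position of $i$ in its phase, and let $\bar\chi_h$ be an average of $h$ independent Bernoulli($p$) variables. By symmetry and Jensen's inequality, each coordinate of $B$ contributes
$$\tfrac b2\,\mathbb E|\bar\chi_h-p|\ge\tfrac b2\,\mathbb E|\bar\chi_n-p|.$$
The variable $X=n(\bar\chi_n-p)$ has $\mathbb EX^2\ge np/2\ge1/2$ and $\mathbb EX^4\le\mathbb EX^2+3(\mathbb EX^2)^2\le5(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{np/10}$. The contribution is therefore at least $\epsilon\beta/7$.

In both cases the total is at least $\gamma$.

(c) On $H$ we have $\mathbb E(m_i-\frac12)^2\le4a^2N=1/256$. By Chebyshev's inequality, each indicator in the definition of $\theta_i$ equals one with probability at least $3/4$. The mean in (c) is thus zero for $k\le i$ and at least $\frac34a|H|$ for $k=i+1$. By (2), for $k>i+1$ it is twice the mean for $k=i+1$.

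(d) The same estimate gives $\mathbb E\|\theta_i\|_2^2\ge3\Gamma$. The choice of $n$ in the Gaussian case gives
$$\mathbb E\|\sigma_i\|_2^2\le d\epsilon^2\beta^2n=\beta d\,\frac{\epsilon^2J\,\beta n^2}{N}\le\frac{\beta d}{4096N}=\Gamma .$$
For $k=i$, by (2) the mean is $\mathbb E\|\theta_i\|_2^2-\mathbb E\|\sigma_i\|_2^2\ge2\Gamma$. For $k>i$ it is
$$2\,\mathbb E\|\theta_i\|_2^2+\mathbb E\langle v_k-m_i,v_{k'}-m_i\rangle .$$
The last term is symmetric in $k,k'$ and is nonnegative for $k=k'$. For $k<k'$ it equals $\mathbb E\|m_k-m_i\|_2^2-2\,\mathbb E\|\theta_k\|_2^2$, which is nonnegative by orthogonality of martingale increments. So every mean is at least $2\Gamma\ge\Gamma+\tau$. ∎

#### A.2.2. One Query

Fix $i,z,s$ as in Lemma 5. Let $\kappa=d^{1/5}$, $\rho=25\sqrt{Nr}$, and
$$Y=\operatorname{span}\{z,v_1,\dots,v_{i-1},m_{i-1}\}.$$
This space is $\mathcal F_{i-1}$-measurable and has dimension at most $N$.

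**Lemma 8.** *With probability at least $1-\delta$,*
$$\langle\operatorname{clip}(y),v_k-v_i\rangle\le\kappa\|\operatorname{clip}(y)\|_2\qquad\text{for all }y\in Y,\ k>i.\tag{4}$$

*Proof.* Condition on $\mathcal F_{i-1}$. The hyperplanes $y_u=\pm\beta$ divide $Y$ into at most $(2d+1)^N$ closed cells, and $\operatorname{clip}$ is affine on each. Hence $\operatorname{clip}(Y)$ lies in that many subspaces of dimension at most $N+1$. Take a $\frac12$-net of size at most $5^{N+1}$ of the unit sphere of each subspace. This gives at most $d^{3N}$ points.

By (2), $v_k-v_i$ has independent centered coordinates in $[-1,1]$. Its inner product with a given net point exceeds $\kappa/2$ with probability at most $e^{-\kappa^2/8}$. If this happens for no net point and no $k$, then (4) holds. Finally, $Nd^{3N}e^{-\kappa^2/8}\le\delta$. ∎

For the rest of this subsection, fix an outcome in $\mathcal E$ that satisfies (4).

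**Lemma 9.** *Let $\lambda\in\Delta_N$, $S>0$ and $\phi^*=\operatorname{clip}((z-sv_\lambda)/S)$. If $\|\phi^*\|_2\le\rho$, then $\langle\phi^*,v_k-v_i\rangle\le r/4$ for all $k>i$.*

*Proof.* Put $\zeta=v_k-v_i$. We can write $\phi^*=\operatorname{clip}(y-\alpha g)$, where $y\in Y$, $\alpha=(s/S)\sum_{l\ge i}\lambda_l$, and $g$ is a convex combination of the vectors $v_l-m_{i-1}$ with $l\ge i$. By (1), $\kappa\rho\le r/4$, so (4) settles the case $\alpha=0$. Otherwise we are in the Gaussian case, and Lemma 4(d) gives $\langle g,\zeta\rangle\ge\Gamma$. Also $\|g\|_\infty,\|\zeta\|_\infty\le1$.

Suppose that $\alpha\le\beta/2$. Let $\phi^0=\operatorname{clip}(y)$, so that $\|\phi^0\|_2\le\rho+\alpha\sqrt d$. If $|\phi^*_u|\le\beta/2$, neither vector is truncated at $u$, and $\phi^*_u=\phi^0_u-\alpha g_u$. There are at most $4\rho^2/\beta^2$ other coordinates, and on each of them this identity fails by at most $\alpha$. Therefore
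$$\langle\phi^*,\zeta\rangle\le\kappa(\rho+\alpha\sqrt d)-\alpha\Gamma+4\alpha\rho^2/\beta^2\le\kappa\rho-\alpha\Gamma/2.\tag{5}$$
The last step uses $\kappa\sqrt d=d^{7/10}$, $\rho^2/\beta^2=O(d^{11/16})$ and $\Gamma=\Omega(d^{7/8})$.

The case $\alpha>\beta/2$ cannot occur. Multiplying $y$ and $\alpha$ by $\beta/(2\alpha)$ does not increase the norm of the clipped vector. Inequality (5) and Cauchy–Schwarz would then give $-\rho\sqrt d\le\kappa\rho-\beta\Gamma/4$. But $\rho(\sqrt d+\kappa)=O(d^{25/32})$, while $\beta\Gamma=\Omega(d^{26/32})$. ∎

For $\nu\ge0$ and $\lambda\in\Delta_N$, let $P_{\lambda,\nu}$ be the probability measure proportional to $e^{-\nu F(w,\lambda)}\mu_{z,s}(dw)$. It is a product measure. For $k>i$ define
$$\mathcal B_{\lambda,k}=\big\{w:\ \|\operatorname{clip}(w-v_\lambda)\|_2^2\le4Nr,\ \ \langle\operatorname{clip}(w-v_\lambda),v_k-v_i\rangle\ge3r/4\big\}.$$

**Lemma 10.** *Let $S=s+\nu$ and $S_0=r/(64N)$. For a universal $c_1>0$,*
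$$P_{\lambda,\nu}(\mathcal B_{\lambda,k})\le2\exp(-c_1\max\{S,S_0\}).$$

*Proof.* Let $X=w-v_\lambda$ and $y=z-sv_\lambda$. The coordinates $X_u$ are independent. Each has density proportional to $e^{-W_u}$ on an interval containing $[-\beta,\beta]$, where
$$W_u(x)=\tfrac s2x^2-y_ux+\nu\psi(x).$$
The function $W_u$ is convex, and $W_u'(x)=Sx-y_u$ on $[-\beta,\beta]$.

*Case 1: $S\le S_0$.* Put $h=1/(2\sqrt{S_0})$. By (1), $3h\le\beta$. For $|x|\le h$,
$$W_u(x+2h)+W_u(x-2h)-2W_u(x)=4Sh^2\le1,$$
so $e^{-W_u(x+2h)}+e^{-W_u(x-2h)}\ge e^{-W_u(x)}$. Integrating gives $\Pr(|X_u|\le h)\le1/2$. On $\mathcal B_{\lambda,k}$, at most $4Nr/h^2=d/4$ coordinates have $|X_u|>h$. By Hoeffding's inequality this has probability at most $e^{-d/8}\le e^{-S_0}$.

*Case 2: $S>S_0$.* Put $\phi^*=\operatorname{clip}(y/S)$ and $V=\operatorname{clip}(X)-\phi^*$. We claim that
$$\Pr(|V_u|\ge h)\le e^{-Sh^2/2}\qquad(h>0).\tag{6}$$
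The event $V_u\ge h$ is empty unless $\phi_u^*+h\le\beta$. In that case $W_u'(\phi_u^*)\ge0$, and convexity gives $W_u(x+h)-W_u(x)\ge Sh^2/2$ for $x\ge\phi^*_u$. Hence
$$\Pr(V_u\ge h)\le e^{-Sh^2/2}\Pr(X_u\ge\phi_u^*).$$
Adding the symmetric bound proves (6). It follows that $\mathbb Ee^{SV_u^2/4}\le2$ and $\mathbb E|V_u|\le\sqrt{2/S}$.

If $\|\phi^*\|_2>\rho$, then $\mathcal B_{\lambda,k}$ forces $\|V\|_2^2\ge23^2Nr\ge512Nr$. By Markov's inequality this has probability at most
$$2^de^{-128NrS}=2^de^{-2dS/S_0}\le e^{-S}.$$

Now suppose that $\|\phi^*\|_2\le\rho$. By Lemma 9, $\mathcal B_{\lambda,k}$ forces $\langle V,v_k-v_i\rangle\ge r/2$. If $|\phi^*_u|\le\beta/2$, the density of $X_u$ is symmetric about $\phi^*_u$ up to distance $\beta/2$. So (6) gives $|\mathbb EV_u|\le e^{-S\beta^2/8}$. There are at most $4\rho^2/\beta^2$ other coordinates. By (1),
$$\|\mathbb EV\|_1\le de^{-S_0\beta^2/8}+\frac{4\rho^2}{\beta^2}\sqrt{2/S_0}=O(d^{15/32})\le r/4 .$$
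Thus $\mathcal B_{\lambda,k}$ forces $\langle V-\mathbb EV,v_k-v_i\rangle\ge r/4$. This is a sum of $d$ independent centered variables with sub-Gaussian norms $O(S^{-1/2})$. The general Hoeffding inequality (Vershynin, 2018, Theorem 2.6.2) bounds its probability by $2\exp(-c_1Sr^2/d)=2e^{-c_1S}$. ∎

**Proof of Lemma 5.** Scaling $(z,s)$ does not change $Y$. It therefore suffices to derive the bound for $t=1$ from $\mathcal E$ and (4). Write $\mu=\mu_{z,s}$ and $\bar F(w)=\min_{\lambda\in\Delta_N}F(w,\lambda)$. On $[\beta,1]^d$ this function is convex, $|\bar F|\le d$, and $K=\{\bar F\le0\}$.

We first replace the constraint by a penalty. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $M(x)=\mu\{\bar F\le x\}$ is log-concave. It is nondecreasing, and it is positive near $0$ because $\bar F(v_1)<0$. Hence there is a $\nu\ge0$ with $M(x)\le M(0)e^{\nu x}$ for all $x$. For every $\lambda\in\Delta_N$,
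$$\int e^{-\nu F(\cdot,\lambda)}d\mu\le\int e^{-\nu\bar F}d\mu=e^{-\nu d}M(d)+\int_{-d}^d\nu e^{-\nu x}M(x)\,dx\le(1+2\nu d)\,\mu(K).\tag{7}$$

Let $w\in K\setminus K_i$, and let $\lambda^*$ minimize $F(w,\cdot)$. Then $\lambda_k^*>0$ for some $k>i$. Moving weight from $k$ to $i$ cannot decrease $F$, so
$$\langle\operatorname{clip}(w-v_{\lambda^*}),v_k-v_i\rangle\ge(k-i)r\ge r.$$
Take an $\ell_1$-net $\mathcal N\subset\Delta_N$ of mesh $1/(2(1+\nu)d)$ and size at most $(6(1+\nu)d)^N$. Replacing $\lambda^*$ by a nearest $\lambda\in\mathcal N$ changes $F$ by at most $1/(1+\nu)$, and changes the inner product by at most $1$. Therefore $w\in\mathcal B_{\lambda,k}$ and $e^{1-\nu F(w,\lambda)}\ge1$. By (7),
$$\frac{\mu(K\setminus K_i)}{\mu(K)}\le e\,(1+2\nu d)\sum_{\lambda\in\mathcal N}\sum_{k>i}P_{\lambda,\nu}(\mathcal B_{\lambda,k}).$$
Put $\bar S=\max\{s+\nu,S_0\}$, so that $\bar S\ge\nu$ and $\bar S\ge d^{7/16}/64$. By Lemma 10 and (1), the right side is at most
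$$\bar S^{\,O(N)}e^{-c_1\bar S}\le e^{-c_1\bar S/2}\le\delta.$$

Finally, by Lemma 1 and Markov's inequality, the set $\{w\in K:U_{z,s}(w)\le\min_KU_{z,s}+2d/t\}$ carries at least half of $\mu_{tz,ts}(K)$. It therefore meets $K_i$ for every $t$. By compactness, $K_i$ contains a minimizer. ∎

#### A.2.3. The Regret

**Proof of Theorem 2.** Draw $K$ as in Section 3.1. Let $\ell_t=f_{i_t}$, where $i_t=\lceil(N-1)t/T\rceil$ and $i_0=0$. To break ties, return the least-norm minimizer in the first $K_i$ that contains a minimizer. We may extend the learner to arbitrary histories so that it always respects its budget and plays in $[0,1]^d$.

*An ideal interaction.* Keep a counter, initially $0$. At each batch, increase it by one, up to at most $N$. If its new value is $i$, answer the batch with $K_i$ in place of $K$. When $\ell_t$ is revealed, raise the counter to $i_t$ if it is smaller. By induction, the history up to any moment at which the counter is at most $i$ is determined by $\mathcal F_i$.

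For each $i<N$, at most one batch is submitted at counter value $i-1$. Its queries are $\mathcal F_{i-1}$-measurable, if we take absent queries to be zero. Couple the real and ideal interactions by using the real answer in both whenever it lies in $K_i$, and answering the ideal query separately otherwise. This preserves the law of each interaction.

Apply Lemma 5 to the queries of the ideal interaction. The probability that $\mathcal E$ holds and the interactions ever differ is at most $2\delta N\exp(d^{1/3})\le1/d$. Let $\mathcal C$ be the event that $\mathcal E$ holds and they agree. Then $\Pr(\mathcal C)\ge1-2/d$.

*The learner is usually behind.* In the ideal interaction, call round $t$ *ahead* if the counter exceeds $i_t$ when $w_t$ is played, and *behind* otherwise. Consider a maximal run $t_1,\dots,t_2$ of ahead rounds. The counter enters the run at $i_{t_1-1}$, and within the run only batches raise it. So the run uses at least
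$$i_{t_2}+1-i_{t_1-1}\ge(N-1)(t_2-t_1+1)/T$$
batches. Hence at most $QT/(N-1)\le T/2$ rounds are ahead.

*Being behind is costly.* The ideal play $w_t\,\mathbb I\{t\text{ is behind}\}$ is $\mathcal F_{i_t}$-measurable. By Hoeffding's inequality, its inner product with $\omega_{i_t+1}$ exceeds $\tau$ with probability at most $1/d$.

On $\mathcal C$ we have $w_t\in K$ almost surely. By (3), there is a $\lambda$ with $\|w_t-v_\lambda\|_1\le\tau$. Put $\pi=\sum_{k>i_t}\lambda_k$. Parts (b) and (c) of Lemma 4 give
$$\langle\ell_t,w_t-v_N\rangle\ge(1-\pi)\gamma-2\tau,\qquad\langle\omega_{i_t+1},w_t\rangle\ge\tfrac34a\beta d\,\pi-2\tau .$$
Thus every round contributes at least $-2\tau$ to the regret against $v_N$. If $\langle\omega_{i_t+1},w_t\rangle\le\tau$, then $\pi\le4\tau/(a\beta d)\le1/2$, and the round contributes at least $\gamma/2-2\tau$.

On $\mathcal E\setminus\mathcal C$ the total is at least $-LT$. For the real interaction we conclude that
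$$\mathbb E\Big[\mathbb I_{\mathcal E}\sum_t\langle\ell_t,w_t-v_N\rangle\Big]\ge\frac\gamma2\Big(\frac T2\Pr(\mathcal C)-\frac Td\Big)-2\tau T-\frac{LT}d\ge\frac{\gamma T}5 .$$
Hence some fixed instance in $\mathcal E$ has
$$\mathbf R_T\ge\frac{\epsilon LT}{525}=\Omega\big(LT\min\{1,(\Lambda/\beta)^{1/4}q^{-1/2}\}\big).\tag{8}$$

*The statistical term.* This is the usual bound for experts, and it holds even if $K$ is known. Let $h=\min\{T,\lfloor\log_2(1/\beta)\rfloor\}$. Take $2^h$ disjoint groups $G$ of $\lfloor\beta d\rfloor$ coordinates, labeled by strings of $h$ bits. Let $K$ be the convex hull of the vectors $\beta\mathbf 1+\frac12\mathbf 1_G$.

Use $h$ periods of $\lfloor T/h\rfloor$ rounds. In each round of period $j$, toss a fair coin and give loss one to the groups whose $j$th bit matches it. All other losses are zero. Every play has the same expected loss. By Khintchine's inequality, the best group improves on it by
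$$\Omega(Lh\sqrt{T/h})=\Omega(L\min\{T,\sqrt{T\Lambda}\})$$
in expectation. The larger of this bound and (8) is $\Omega(\Phi)$. ∎

### A.3. Proof for Section 4

We use two standard guarantees for a convex function $G$ with $\Theta$-Lipschitz gradient and minimizer $x^*$ over $K$, starting from $x_0\in K$.

- After $m$ projections, FISTA returns a point of $K$ with optimality gap at most $2\Theta\|x_0-x^*\|_2^2/(m+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4).
- After $m\ge1$ linear minimizations, Frank–Wolfe returns a point of $K$ with gap at most $2\Theta\operatorname{diam}_2(K)^2/(m+2)$ (Jaggi, 2013, Theorem 1).

**Proof of Theorem 6.** We first use exact minimizers. Obtain $w_1\in K$ with one query. In this proof, let $J=\min\{T,\lfloor q\sqrt{\beta\Lambda}/6\rfloor\}$. The regret is always at most $LT$. If $J=0$, then $\Phi=\Omega(LT)$ and playing $w_1$ throughout suffices.

Otherwise split the rounds into $J$ blocks of length at most $\lceil T/J\rceil$. Let $g_j$ be the total loss vector of block $j$ divided by $\lceil T/J\rceil$, and put $\eta=\sqrt{\Lambda/J}$. Define $R(w)=\sum_u\varphi(w_u)$ by
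$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(x)=\frac1{\beta+|x|}+\Lambda .$$
In the Euclidean norm, $R$ is $\Lambda$-strongly convex and has a $(2/\beta)$-Lipschitz gradient. By Cauchy–Schwarz and $\beta d\le L$, it is $1/(2L)$-strongly convex on $K$ in $\|\cdot\|_1$. Since $0\le\varphi'\le3\Lambda$ on $[0,1]$, its Bregman divergence satisfies $D_R(w,w_1)\le6\Lambda L$ on $K$.

Let $w_j^*$ minimize $G_j(w)=D_R(w,w_1)+\eta\sum_{l<j}\langle g_l,w\rangle$ over $K$. In block $j$ we play a point $w_j\in K$ with
$$G_j(w_j)-G_j(w_j^*)\le L\eta^2.\tag{9}$$
This holds for $j=1$. Strong convexity gives $\|w_j-w_j^*\|_1\le2L\eta$ and $\|w_j^*-w_{j+1}^*\|_1\le2L\eta$. The be-the-leader inequality then yields
$$\mathbf R_T\le\lceil T/J\rceil\Big(\frac{6\Lambda L}\eta+4L\eta J\Big)\le20LT\sqrt{\Lambda/J}.$$
Together with $\mathbf R_T\le LT$, this is $O(\Phi)$. It remains to maintain (9) within the budget.

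*With projections.* By (9) and strong convexity,
$$G_{j+1}(w_j)-G_{j+1}(w_{j+1}^*)\le L\eta^2+2L\eta^2+\max_x\Big(\eta x-\frac{x^2}{4L}\Big)=4L\eta^2 .$$
Run FISTA from $w_j$ for $m=\lfloor6/\sqrt{\beta\Lambda}\rfloor$ steps. By $\Lambda$-strong convexity, this multiplies the gap by at most $8/(\beta\Lambda(m+1)^2)<1/4$. The total number of queries is at most $Jm\le Q$.

*With linear minimization.* Since $\operatorname{diam}_2(K)^2\le2L$, running Frank–Wolfe for $m=\lceil9/(\beta\eta^2)\rceil$ steps gives gap at most $\frac89L\eta^2$. The total number of queries is at most $Jm\le10J^2/(\beta\Lambda)\le Q$.

*With samples.* Replace each minimization of $U$ by a sample from $e^{-tU}$. By Lemma 1, for large $t$ all answers are $\varepsilon$-minimizers with probability at least $1-\varepsilon$, uniformly in $K$ and the losses. For Frank–Wolfe this adds at most $\varepsilon$ to the gap, so (9) still holds for small $\varepsilon$. For FISTA, each answer is within $\sqrt{2\varepsilon}$ of the exact projection. Projections are nonexpansive and the remaining operations are Lipschitz, so the plays converge uniformly to the exact ones as $\varepsilon\to0$. In both cases all plays lie in $K$, and the additional regret can be made arbitrarily small. ∎

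### A.4. Proof for Section 5

**Proof of Proposition 7.** Let $m=d-3L+1$, so that $m-1\ge5d/8\ge10$. The start state has $m+2$ actions. There are three corridors of $L-1$ states, with one action in each state. The first two actions at the start enter corridors 1 and 2, and the other $m$ enter corridor 3. The occupation polytope is an injective affine image of the simplex of initial action distributions.

Every pair on a route through corridor 3 always costs one. The pairs on route 1 cost one in odd episodes, and those on route 2 cost one in even episodes. All other costs are zero. The best policy pays $LT/2$.

Let $x$ be the probability of entering corridor 1 or 2, and let $xy$ be the first of these two probabilities minus the second. Under the uniform prior, $x\sim\mathrm{Beta}(2,m)$, and $y$ is independent and uniform on $[-1,1]$. An episode costs $\frac L2(2-x\pm xy)$, with the plus sign in odd episodes.

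Put $\alpha=\eta L/2$, where $\eta$ is the learning rate. In episode $t$, CEWA reweights the prior by $e^{\alpha(t-1)x}$, and additionally by $e^{-\alpha xy}$ if $t$ is even. Writing $\mathbb E_t$ for expectation under this distribution,
$$\mathbf R_T=\frac L2\Big(\sum_{t\text{ odd}}\mathbb E_t[1-x]+\sum_{t\text{ even}}\mathbb E_t[1-x-xy]\Big).$$

For even $t$,
$$\mathbb E_t[-y\mid x]=\coth(\alpha x)-\frac1{\alpha x}\ge\frac{\min\{\alpha x,1\}}4.$$
Since $4(1-x)+x^2\ge1$, each even term is at least $\min\{\alpha,1\}/4$. Thus $\mathbf R_T\ge\frac{LT}{16}\min\{\alpha,1\}$.

For odd $t$ with $\alpha(t-1)\le(m-1)/2$, the density of $x$ is proportional to $x(1-x)^{m-1}e^{\alpha(t-1)x}$. Its ratio to the Gamma density proportional to $xe^{-(m-1)x/2}$ is nonincreasing. Hence $\mathbb E_tx\le4/(m-1)\le1/2$. Counting these episodes gives $\mathbf R_T\ge\frac L{16}\min\{2T,(m-1)/\alpha\}$.

Use the first bound if $\alpha\ge\sqrt{(m-1)/T}$, and the second otherwise. In both cases $\mathbf R_T\ge\frac L{16}\min\{T,\sqrt{(m-1)T}\}$, which implies the claim. ∎
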